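# Tight Bounds on the Number of Attractors of Recurrent Rectifier Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many stable fixed points, or attractors, a recurrent network of $n$ rectified linear units (ReLUs) can have. Earlier work left an exponential gap between an upper bound of $2^{n-1}$ and constructions with about $1.49^n$ attractors. We present (i) an explicit network with $2^{n-2}+1$ attractors, which determines the maximum within a factor of two; (ii) the exact maximum, $2^{n-1}$, when a linear unit is added; and (iii) a purely inhibitory network with $2^{n-3}+1$ attractors. No symmetric network reaches this order. For symmetric networks with one amplified mode, we prove an upper bound of $\varphi^n$, where $\varphi$ is the golden ratio. The network in (i) also has one amplified mode, so within this class symmetry costs an exponential factor.

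## 1 Introduction

Stable fixed points are the basic means by which a recurrent neural network holds information. They are the memories of associative models (Hopfield, 1982), and locating them is a standard way to interpret a trained network (Sussillo & Barak, 2013). The largest number of them that $n$ neurons can support is thus a natural measure of the expressiveness of a recurrent architecture.

Recurrent ReLU networks are also called threshold-linear networks. Each of their $2^n$ activation patterns holds at most one attractor. Curto, Geneson & Morrison (2019) proved the upper bound $2^{n-1}$ for nondegenerate competitive networks, in which all connections are inhibitory. Smaller bounds hold for weight matrices of low rank (Pals et al., 2024).

The constructions in the literature are far from $2^{n-1}$. The largest that we know of use symmetric weights, for which attractors are local minima of a quadratic energy (Hahnloser et al., 2003). Curto & Morrison (2016) store the maximal cliques of a graph, which gives about $3^{n/3}\approx1.44^n$ attractors (Moon & Moser, 1965). Local minima of a quadratic on the simplex (Broom et al., 1993) also yield attractors once the equality constraint is replaced by a penalty. The examples of Bomze et al. (2018) for that problem grow roughly as $1.4933^n$.

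Symmetry imposes restrictions of its own. Curto & Morrison (2016) showed that the active sets of two attractors cannot be nested. They deduced the bound $\binom{n}{\lfloor n/2\rfloor}$ from Sperner's theorem and left open whether it is attained. Geneson (2025) showed that nested attractors do occur without symmetry.

**Main Contributions**

- We close the exponential gap. The maximal number of attractors of $n$ ReLUs lies between $2^{n-2}+1$ and $2^{n-1}$, in continuous and in discrete time (Section 3.1).
- We show that $n$ ReLUs together with one or more linear units have a maximum of exactly $2^{n-1}$ attractors (Section 3.2).
- We show that the bound of Curto et al. (2019) is tight within a factor of four for competitive networks, even when all neurons receive the same input (Section 3.3).
- For symmetric networks with one amplified mode, we lower the Sperner bound to $\varphi^n<1.619^n$. A classical exclusion rule also follows from the argument, and it shows that the Sperner bound is attained only for $n\le3$ (Section 4).

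## 2 Notations and Background

A network with $n$ ReLUs has weights $W\in\mathbb R^{n\times n}$ and input $b\in\mathbb R^n$. Its state follows

$$\dot x=-x+[Wx+b]_+,\tag{1}$$

where $[t]_+=\max\{0,t\}$ acts on each coordinate. Let $M=I-W$, and call $s=Mx-b$ the *slack* of $x$. We write $M_\sigma$ for the principal submatrix indexed by $\sigma$, with $\det M_\emptyset=1$.

**Activation pattern.** The pattern of $x$ is the set $\sigma=\{i:(Wx+b)_i>0\}$. A fixed point is *regular* if no coordinate of $Wx+b$ is zero. Since $Wx+b=x-s$, a point is a regular fixed point with pattern $\sigma$ exactly when

$$x_i>0,\ s_i=0\quad(i\in\sigma),\qquad x_i=0,\ s_i>0\quad(i\notin\sigma).\tag{2}$$

The dynamics are affine near such a point. The eigenvalues of the Jacobian are those of $-M_\sigma$, together with $-1$ for each inactive neuron.

**Definition 1.** An *attractor* is a regular fixed point at which all eigenvalues of the Jacobian have negative real part.

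An attractor has $\det M_\sigma>0$, so it is determined by its pattern. It is exponentially stable and persists under small changes of $W$ and $b$.

**Discrete time.** The maximal number of attractors is the same for the iteration $x\mapsto[Wx+b]_+$, where stability means that the Jacobian has spectral radius below one. In one direction, if $W_\sigma$ has spectral radius below one, then the eigenvalues of $M_\sigma$ have positive real part. In the other, the map $x\mapsto[(I-hM)x+hb]_+$ has the same regular fixed points as (1) for every $h>0$. For small $h$, the matrix $I-hM_\sigma$ has spectral radius below one at each of the finitely many attractors of (1).

## 3 Tight Bounds for Rectifier Networks

### 3.1 The Maximal Number of Attractors

Our main result is the following.

**Theorem 1.** *For $n\ge2$, the maximal number $A(n)$ of attractors of a network with $n$ ReLUs satisfies*

$$2^{n-2}+1\ \le\ A(n)\ \le\ 2^{n-1}.$$

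The lower bound comes from an explicit network. Let $m=n-1$, $\eta=1/(4m)$, and $a_i=2^{m+1-i}$. The neurons are $x_1,\dots,x_m$ and $z$:

$$
\begin{aligned}
\dot x_i&=-x_i+\Big[z-2\sum_{k<i}x_k-a_i\Big]_+,\qquad i=1,\dots,m,\\
\dot z&=-z+\Big[z+\eta\Big(z-2\sum_{k\le m}x_k-1\Big)\Big]_+.
\end{aligned}\tag{3}
$$

Two features of (3) account for the count.

1. **One fold per neuron.** At equilibrium, $x_i$ reflects the signal it receives about the threshold $a_i$. The chain therefore computes a sawtooth function of $z$ with $2^m$ pieces, and each piece contains a fixed point. Folding is the standard way to create many linear regions in feedforward networks (Montúfar et al., 2014; Telgarsky, 2015). The triangular matrix of the chain is the one that Murty (1978) used to force exponentially many pivots in linear complementarity problems.

2. **One stabilizing neuron.** The neuron $z$ integrates the output of the chain, as in low-gain integral control (Davison, 1976). The reflections do not amplify oscillations of any frequency. A gain of order $1/m$ is thus small enough to stabilize the fixed points on all descending pieces at once.

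For $m=3$, the fixed points with $z>0$ are listed below. The origin is a fifth attractor.

| $z$ | 1 | 3 | 5 | 7 | 9 | 11 | 13 | 15 |
|---|---|---|---|---|---|---|---|---|
| Active $x_i$ | none | 3 | 2, 3 | 2 | 1, 2 | 1, 2, 3 | 1, 3 | 1 |
| Attractor | no | yes | no | yes | no | yes | no | yes |

The proof of Theorem 1 rests on four lemmas. The first is the parity argument behind the bound of Curto et al. (2019). We give a proof that needs no assumption on the signs of the weights.

**Lemma 2.** *The patterns of two attractors cannot differ in exactly one neuron.*

*Proof.* Suppose that attractors $x$ and $x'$ have patterns $\sigma$ and $\tau=\sigma\cup\{k\}$, with $k\notin\sigma$. Let $s$ be the slack of $x$. The vector $\delta=x'-x$ is supported on $\tau$, and (2) gives $M_\tau\delta_\tau=-s_ke_k$. By Cramer's rule,

$$x'_k=\delta_k=-s_k\,\frac{\det M_\sigma}{\det M_\tau}<0,$$

which contradicts $x'_k>0$. ∎

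Next we show that every pattern of the chain occurs.

**Lemma 3.** *For each $\sigma\subseteq\{1,\dots,m\}$, network (3) has a regular fixed point with $0<z<2^{m+1}$ at which $x_i$ is active exactly for $i\in\sigma$.*

*Proof.* Set $t_{m+1}=1$. For $i=m,\dots,1$, define

$$t_i=\begin{cases}2a_i-t_{i+1}&\text{if }i\in\sigma,\\ t_{i+1}&\text{if }i\notin\sigma.\end{cases}$$

We claim that $0<t_{i+1}<a_i$ for every $i$. This holds for $i=m$ because $a_m=2$. If it holds for $i$, then $t_i\in(a_i,2a_i)$ when $i\in\sigma$, and $t_i\in(0,a_i)$ otherwise. Since $2a_i=a_{i-1}$, the claim passes to $i-1$.

Now let $z=t_1\in(0,2^{m+1})$ and $x_i=[t_i-a_i]_+$. In both cases of the definition, $t_{i+1}=t_i-2x_i$. Hence

$$t_i=z-2\sum_{k<i}x_k,\qquad i=1,\dots,m+1.$$

The preactivation of $x_i$ is therefore $t_i-a_i$, which is positive for $i\in\sigma$ and negative otherwise. The preactivation of $z$ is $z+\eta(t_{m+1}-1)=z>0$. Thus the point is fixed and regular. ∎

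Stability will reduce to a scalar equation. Its second form is needed in Section 3.3.

**Lemma 4.** *Let $r\le m$ be an odd positive integer, and let $j\in\{0,1\}$. The equation*

$$\lambda\,(2+\lambda)^j=\eta\Big(\frac{\lambda-1}{\lambda+1}\Big)^r\tag{4}$$

*has no solution with $\operatorname{Re}\lambda\ge0$.*

*Proof.* Suppose that $\lambda$ is such a solution. Then $|\lambda-1|\le|\lambda+1|$ and $|2+\lambda|\ge1$, so $|\lambda|\le\eta\le1/4$. Each of $1-\lambda$, $1+\lambda$ and $2+\lambda$ is thus nonzero, with argument at most $\arcsin\eta\le\pi\eta/2$ in absolute value.

Because $r$ is odd, (4) can be written as

$$\lambda=-\eta\rho,\qquad \rho=(1-\lambda)^r(1+\lambda)^{-r}(2+\lambda)^{-j}.$$

Here $\rho\neq0$ and $|\arg\rho|\le(2r+1)\pi/(8m)\le3\pi/8$. It follows that $\operatorname{Re}\lambda<0$, a contradiction. ∎

**Lemma 5.** *If $|\sigma|$ is odd, then the fixed point of Lemma 3 is an attractor.*

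*Proof.* Suppose that the Jacobian has an eigenvalue $\lambda$ with $\operatorname{Re}\lambda\ge0$ and eigenvector $(\xi_1,\dots,\xi_m,\zeta)$. Let $\theta_i=\zeta-2\sum_{k<i}\xi_k$. The eigenvalue equations are

$$(1+\lambda)\xi_i=\begin{cases}\theta_i&\text{if }i\in\sigma,\\0&\text{if }i\notin\sigma,\end{cases}\qquad\qquad\lambda\zeta=\eta\,\theta_{m+1}.$$

If $\zeta=0$, then $\xi_1,\dots,\xi_m$ vanish in turn. Hence $\zeta\ne0$.

Since $\theta_{i+1}=\theta_i-2\xi_i$, an inactive neuron leaves $\theta_i$ unchanged, and an active neuron multiplies it by $(\lambda-1)/(\lambda+1)$. Therefore

$$\theta_{m+1}=\Big(\frac{\lambda-1}{\lambda+1}\Big)^{|\sigma|}\theta_1.\tag{5}$$

As $\theta_1=\zeta$, the number $\lambda$ solves (4) with $j=0$ and $r=|\sigma|$. This contradicts Lemma 4. ∎

*Proof of Theorem 1.* Group the $2^n$ patterns into pairs that differ only in the first neuron. By Lemma 2, each pair holds at most one attractor, which gives the upper bound.

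Lemmas 3 and 5 give network (3) one attractor for each of the $2^{m-1}=2^{n-2}$ odd subsets of the chain. At the origin all preactivations are negative and the Jacobian is $-I$, so the origin is one more attractor. ∎

Network (3) also obeys Dale's law. All weights leaving $z$ are positive, and all weights leaving the other neurons are nonpositive.

### 3.2 The Case of Additional Linear Units

Some architectures mix rectified and linear units (Brenner et al., 2024). A linear unit follows (1) without the rectifier. Regularity then concerns only the ReLUs, and Definition 1 is otherwise unchanged. In this setting we obtain the exact maximum.

**Theorem 6.** *For every $n\ge1$ and $\ell\ge1$, the maximal number of attractors of a network with $n$ ReLUs and $\ell$ linear units is exactly $2^{n-1}$.*

*Proof.* A linear unit has zero slack at every fixed point. Count it as a member of every pattern. The proof of Lemma 2 then applies as written, since it uses sign conditions only for the ReLU $k$. There are $2^n$ patterns, so there are at most $2^{n-1}$ attractors.

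For the lower bound, take (3) with $m=n$ and remove the rectifier from $z$. This does not change the dynamics near the $2^{n-1}$ attractors of Lemma 5, where $z$ is active. Leave the other $\ell-1$ linear units disconnected. ∎

The linear unit is necessary for equality, as the next result shows. Its proof is in Appendix A.

**Proposition 7.** *For $n\ge3$, we have $A(n)<2^{n-1}$.*

In particular, network (3) is optimal for $n=2$ and $n=3$.

### 3.3 A Lower Bound for Competitive Networks

We call a network *competitive* if $W_{ii}=0$, $W_{ik}\le0$ and $b_i>0$ for all $i,k$. These restrictions cost only one neuron.

**Theorem 8.** *For every $n\ge3$, there is a competitive network with $n$ ReLUs and at least $2^{n-3}+1$ attractors. It can be chosen with $b=(1,\dots,1)$ and with all off-diagonal weights strictly negative.*

*Proof.* We replace the excitation from $z$ by two inhibitory steps through a relay neuron $u$. Let $m=n-2$ and $B=2^{m+1}$, with $\eta$ and $a_i$ as before:

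$$
\begin{aligned}
\dot u&=-u+[B-z]_+,\\
\dot x_i&=-x_i+\Big[B-u-2\sum_{k<i}x_k-a_i\Big]_+,\\
\dot z&=-z+\Big[(1+\eta)(B-u)-2\eta\sum_{k\le m}x_k-\eta\Big]_+.
\end{aligned}\tag{6}
$$

This network is competitive. Each fixed point of Lemma 3 extends to a regular fixed point of (6) by setting $u=B-z>0$.

Let $|\sigma|$ be odd. Suppose that the Jacobian at this point has an eigenvalue $\lambda$ with $\operatorname{Re}\lambda\ge0$, and let $\nu,\xi_i,\zeta$ be the components of an eigenvector along $u,x_i,z$. Put $\theta_i=-\nu-2\sum_{k<i}\xi_k$. The equations for the $\xi_i$ are those of Lemma 5, so (5) holds. The two remaining equations are

$$(1+\lambda)\theta_1=\zeta,\qquad(1+\lambda)\zeta=\theta_1+\eta\,\theta_{m+1}.$$

If $\theta_1=0$, then the whole vector vanishes. Otherwise, eliminating $\zeta$ and using (5) gives (4) with $j=1$, contrary to Lemma 4. We thus have $2^{m-1}=2^{n-3}$ attractors.

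One more is the point $u=B$, $z=0$, $x=0$. Only $u$ is active there, and all eigenvalues of the Jacobian equal $-1$.

Finally, dividing each state variable by its input $b_i$ gives equivalent dynamics with unit inputs and weights $W_{ik}b_k/b_i$. Attractors persist under small perturbations, so every zero off-diagonal weight can be made slightly negative. ∎

These networks also determine how deeply attractors can be nested, which makes the phenomenon found by Geneson (2025) exact.

**Corollary 9.** *For $n\ge3$, the longest possible chain of nested attractor patterns has $\lfloor n/2\rfloor+1$ members. For competitive networks it has $\lceil n/2\rceil$ members.*

*Proof.* By Lemma 2, consecutive members differ in size by at least two. In a competitive network the empty pattern is excluded because $b>0$. This gives both upper bounds.

To attain them, start with the extra attractor of (3) or (6). Continue with the attractors given by $\sigma=\{1,\dots,r\}$ for all odd $r\le m$. ∎

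## 4 Upper Bounds for Symmetric Networks

We now consider networks of ReLUs with symmetric $W$. A regular fixed point is then an attractor exactly when $M_\sigma$ is positive definite.

For any network, define the number of *amplified modes* as the number of eigenvalues of $(W+W^\top)/2$ that exceed one. Equivalently, it is the number of negative directions of the quadratic form $v^\top Mv$. A symmetric network with no amplified mode has at most one attractor, by (7) below. A single negative direction is already enough to make quadratic programming NP-hard (Pardalos & Vavasis, 1991).

**Theorem 10.** *A symmetric network with $n$ ReLUs and at most one amplified mode has at most $\varphi^n$ attractors, where $\varphi=(1+\sqrt5)/2$.*

The true maximum in this class is still exponential: Appendix B gives an example with $2^{\lfloor n/2\rfloor}$ attractors.

Symmetry is essential to the theorem. For network (3), write $v=(x_1,\dots,x_m,z)$ and $X=\sum_i x_i$. Then

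$$v^\top Mv=X^2-(1-2\eta)Xz-\eta z^2.$$

This form has exactly one negative direction. Hence (3) has one amplified mode and more than $2^{n-2}$ attractors.

The main step toward Theorem 10 is to order the attractors. Each one will use some of its inactive neurons to exclude all later attractors, and different ones to exclude all earlier attractors.

**Lemma 11.** *Under the assumptions of Theorem 10, the attractors admit a total order with the following property. Each attractor $x$ has disjoint sets $Z^+(x)$ and $Z^-(x)$ of inactive neurons such that*

- *every later attractor has an active neuron in $Z^+(x)$;*
- *every earlier attractor has an active neuron in $Z^-(x)$.*

*Proof.* We may assume that there are at least two attractors. Distinct attractors $x,x'$ have distinct patterns. If $s,s'$ are their slacks, then (2) gives

$$(x'-x)^\top M(x'-x)=(x'-x)^\top(s'-s)=-x^\top s'-x'^\top s<0.\tag{7}$$

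Since $M$ has at most one negative eigenvalue, we can write $M=Q^\top Q-ww^\top$ for a matrix $Q$ and a vector $w$. The set

$$C=\{v:\ w^\top v>\|Qv\|\}$$

is open and convex, and $v^\top Mv<0$ exactly on $C\cup(-C)$. By (7), distinct attractors have distinct values of $w^\top x$. Order them by this value. Then $x'-x\in C$ whenever $x'$ is later than $x$.

Fix an attractor $x$ with pattern $\sigma$. Because $M_\sigma$ is positive definite, the subspace of vectors supported on $\sigma$ does not meet $C$. By the separation theorem, there is a vector $c$ orthogonal to this subspace with $c^\top v>0$ for all $v\in C$. Define

$$Z^+(x)=\{i:c_i>0\},\qquad Z^-(x)=\{i:c_i<0\}.$$

Both sets avoid $\sigma$, and $c^\top x=0$. A later attractor $x'$ satisfies $c^\top x'=c^\top(x'-x)>0$. Since $x'\ge0$, it has an active neuron in $Z^+(x)$. Likewise, an earlier attractor satisfies $c^\top x'<0$ and has an active neuron in $Z^-(x)$. ∎

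The counting step follows the sweep argument for the Upper Bound Theorem on polytopes (McMullen, 1970; Seidel, 1995), with random sampling in the manner of Clarkson & Shor (1989).

*Proof of Theorem 10.* Let $q=1/\varphi$, so that $q+q^2=1$. Independently keep each neuron with probability $q$ and discard it with probability $q^2$. Say that an attractor *survives* if all of its active neurons are kept.

Let $x$ have pattern $\sigma(x)$. If $\sigma(x)$ is kept and $Z^+(x)$ is discarded, then $x$ is the last survivor, by Lemma 11. These events are disjoint for different $x$. The same holds for $Z^-(x)$ and the first survivor. Hence

$$\sum_x q^{|\sigma(x)|+2|Z^+(x)|}\le1,\qquad\sum_x q^{|\sigma(x)|+2|Z^-(x)|}\le1.$$

Average the two bounds and apply the inequality of arithmetic and geometric means to each term. This yields

$$\sum_x q^{|\sigma(x)|+|Z^+(x)|+|Z^-(x)|}\le1.$$

The three sets in each exponent are disjoint, so every term is at least $q^n$. There are therefore at most $\varphi^n$ terms. ∎

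Lemma 11 also has a consequence for arbitrary symmetric networks. The first assertion below is the network form of the triangle exclusion rule for evolutionarily stable strategies (Vickers & Cannings, 1988; Cannings & Vickers, 1988). We record what it implies here.

**Corollary 12.** *In a symmetric network with $n$ ReLUs, any set of $r+1$ neurons contains at most two attractor patterns of size $r$. Consequently, the network has at most $2^{n+2}/(n+1)$ attractors. The bound $\binom n{\lfloor n/2\rfloor}$ is attained by some symmetric network if and only if $n\le3$.*

*Proof.* Let a set $\tau$ of size $r+1$ contain an attractor pattern of size $r$. Then $M_\tau$ is positive definite on a hyperplane, so Lemma 11 applies to the subnetwork on $\tau$. Attractors with patterns inside $\tau$ are also attractors of that subnetwork. Those of size $r$ have only one inactive neuron in $\tau$, so $Z^+$ or $Z^-$ is empty. Each is therefore first or last in the order.

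Let $N_r$ be the number of attractors with $r$ active neurons. For $r<n$, double counting gives $(n-r)N_r\le2\binom n{r+1}$. Equivalently,

$$N_r\le\frac2{n+1}\binom{n+1}{r+1}.$$

This also holds for $r=n$, unless the full pattern is an attractor. In that case $M$ is positive definite and (7) shows that there is no other attractor. Summing over $r$ gives the stated bound.

By (7) and positive definiteness of $M_\sigma$, no attractor pattern contains another. Equality in Sperner's theorem requires a complete middle layer. For $n\ge4$, such a layer consists of sets of size $r$ with $2\le r<n$, which the first assertion excludes. For $n\le3$, take $b_i=1$, $W_{ii}=0$, and $W_{ik}=-2$ for $i\ne k$. Its $n$ singleton attractors attain the bound. ∎

## 5 Discussion

A constant fraction of all activation patterns of a recurrent rectifier network can be attractors at the same time. This remains true under Dale's law and under pure inhibition. It fails under symmetry, where Corollary 12 limits the fraction to $O(1/n)$.

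Our constructions concern the number of attractors, rather than the storage of prescribed patterns. The weights in (3) and (6) need only $O(\log n)$ bits each, but the inputs and firing rates span an exponential range. We have not studied how the maximum changes when this range is limited.

Two gaps remain. Without a linear unit, we determine the maximum only within a factor of two, and within a factor of four for competitive networks. For symmetric networks with arbitrarily many amplified modes, we do not know whether the exponential growth rate is below two. The proof of Theorem 10 relies on the negative directions of $M$ forming two convex cones, which is no longer true with a second amplified mode.

## Appendix A: Proof of Proposition 7

Suppose that a network with $n\ge3$ ReLUs has $2^{n-1}$ attractors. By Lemma 2, exactly one of any two patterns that differ in one neuron then holds an attractor. The attractor patterns are thus all the odd sets or all the even sets.

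*All odd sets.* The attractor with pattern $\{i\}$ gives $M_{ii}>0$ and $b_i>0$. Its slack at $k\ne i$ is positive, so $M_{ki}>M_{ii}b_k/b_i>0$. Exchanging $i$ and $k$ and multiplying gives $M_{ik}M_{ki}>M_{ii}M_{kk}$.

All principal minors of order two are therefore negative. Hence the coefficient of $\lambda$ in $\det(\lambda I+M_{\{1,2,3\}})$ is negative. A monic real polynomial whose roots have negative real parts has positive coefficients, so $\{1,2,3\}$ cannot hold an attractor.

*All even sets.* The origin is an attractor, so $b<0$. The attractor with pattern $\{i,k\}$ has $x_i,x_k>0$ and satisfies

$$M_{ii}x_i+M_{ik}x_k<0,\qquad M_{ki}x_i+M_{kk}x_k<0.$$

If $M_{ii},M_{kk}\ge0$, these inequalities give $M_{ik}M_{ki}>M_{ii}M_{kk}$, contrary to $\det M_{\{i,k\}}>0$. Stability also requires $M_{ii}+M_{kk}>0$. Thus exactly one of $M_{ii},M_{kk}$ is negative. This cannot hold for all three pairs in $\{1,2,3\}$. ∎

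## Appendix B: Exponentially Many Attractors with Symmetric Weights and One Amplified Mode

**Proposition 13.** *For every $n\ge2$, some symmetric network with $n$ ReLUs and one amplified mode has at least $2^{\lfloor n/2\rfloor}$ attractors.*

*Proof.* We use a deformed cube in the spirit of Goldfarb (1994). An isolated neuron with negative input can always be added, so assume $n=2m$.

Denote the coordinates of $x$ by $h_i,g_i$ for $i=1,\dots,m$. Let $y_i=h_i-g_i$, $y_{m+1}=0$, and $c_i=2^{m-i}$. Write the equations

$$h_i+g_i-y_{i+1}=c_i,\qquad i=1,\dots,m,$$

as $Lx=c$. On their solution set, telescoping gives

$$2\sum_ih_ig_i=\frac12\sum_i\big((c_i+y_{i+1})^2-y_i^2\big)=f(x)+\frac12\sum_i c_i^2,\tag{8}$$

where $f(x)=-y_1^2/2+\sum_ic_iy_{i+1}$.

Write $f(x)=-(w^\top x)^2/2+p^\top x$. For $\Lambda>0$, consider the symmetric network

$$M=\Lambda L^\top L-ww^\top,\qquad b=\Lambda L^\top c-p.$$

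It has at most one amplified mode, and its slack is $s=\Lambda L^\top(Lx-c)+\nabla f(x)$.

Let $\sigma$ contain one neuron from each pair $\{h_i,g_i\}$. The columns of $L$ indexed by $\sigma$ form a triangular matrix $L_\sigma$ with unit diagonal. Hence $Lx=c$ has a unique solution $x^*$ supported on $\sigma$. Its selected coordinate in pair $i$ is $c_i+y_{i+1}$, and $y_i=\pm(c_i+y_{i+1})$. Backward induction gives $|y_{i+1}|\le c_i-1$, so every selected coordinate is at least one.

For large $\Lambda$, the matrix $M_\sigma$ is positive definite. Let $x^\Lambda$ be the point supported on $\sigma$ with $M_\sigma x^\Lambda_\sigma=b_\sigma$. Dividing this equation by $\Lambda$ shows that $x^\Lambda\to x^*$, so its selected coordinates are eventually positive.

It remains to check the slack $s$ of $x^\Lambda$ at each $k\notin\sigma$. Choose $d$ supported on $\sigma\cup\{k\}$ with $d_k=1$ and $Ld=0$. Since $s$ vanishes on $\sigma$,

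$$s_k=d^\top s=d^\top\nabla f(x^\Lambda)\longrightarrow d^\top\nabla f(x^*).$$

By (8), this limit is the derivative of $2\sum_ih_ig_i$ along $d$ at $x^*$. It equals twice the coordinate of $x^*$ paired with $k$, and is therefore positive.

For large $\Lambda$, all $2^m$ choices of $\sigma$ thus satisfy (2) and give attractors. By (7), the network has exactly one amplified mode. ∎
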